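\documentclass[3p,twocolumn]{elsarticle}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\fp}[1]{\langle #1\rangle}
\begin{document}
\begin{frontmatter}
\title{Lower Bound Proof for the Size of BDDs representing the Shifted Addition Relation under Every Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Ordered Binary Decision Diagrams (BDDs) need exponential size for the shifted addition $A+(B\gg D)$ of $n$-bit binary numbers. This leaves open whether the operation or the binary notation is to blame. We show that it is the operation. A BDD that accepts exactly the correct combinations of operands and result has size $2^{\Omega(n)}$ under every encoding of the numbers, however long or redundant, and under every variable ordering. For shifts in both directions, the bound also holds for every real number system with $n$-bit accuracy, with arbitrary rounding and with invalid operands as don't cares, provided that operands and result use the same code and their bits are interleaved. Finally, we classify the exact relations of IEEE floating point addition and multiplication with rounding to nearest even. Multiplication is exponential in the precision under every encoding. Addition, which motivated the study of the shifted addition, has polynomial BDDs once every fraction field is rotated by its own exponent.
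\end{abstract}
\end{frontmatter}

\section{Introduction}
The verification of arithmetic hardware relies on compact data structures for Boolean functions, and ordered Binary Decision Diagrams (BDDs)~\cite{B86} are the classical choice. Their limits are marked by a series of lower bounds. Bryant~\cite{B91} proved that integer multiplication needs exponential size, Woelfel~\cite{W05} raised the exponent, and Qin~\cite{Q26} characterized the width for multipliers with two nonzero bits. Kleinekath\"ofer, Mahzoon and Drechsler~\cite{KMD} gave an exponential bound for the shifted addition. They related it to the blow-up seen in floating point adders, which is usually countered by case splitting~\cite{CB98}.

These bounds cover every variable ordering, but only one way of writing numbers. The notation matters. Multiplication modulo $2^n$ turns into an addition in the index code used by Winograd~\cite{Wi67}, and a shift turns into a truncation when numbers are stored left-aligned. Hardware also uses residue, logarithmic and redundant number systems. Re-encoding has been studied for BDDs in the form of input transformations~\cite{BMS95}, state encodings~\cite{MT97} and vertex labelings of graphs~\cite{NW05}. Bounds for arithmetic that hold for every code are known for circuit depth~\cite{Wi67}. In automata theory, Tsankov~\cite{T11} used the growth of sumsets to prove that no encoding lets a finite automaton add rational numbers. Results of that type exclude one automaton for all word lengths, but they do not exclude BDDs of polynomial size. We know of no earlier superpolynomial BDD bound for the shifted addition under arbitrary encodings.

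In this paper we prove that no encoding gives small BDDs for the relation between the operands and the result of a shifted addition. A second bound lets the designer choose the representable numbers, the rounding and the behavior on invalid operands as well. In exchange it assumes shifts in both directions, a single code and an interleaved ordering. We then turn to IEEE arithmetic with rounding to nearest even. The relation of floating point multiplication inherits the first bound. For floating point addition, in contrast, the blow-up is caused by the encoding and disappears after a rotation of the fraction field.

\section{Preliminaries}
\subsection{Shifted Addition}
For $0\le A,B<2^n$ and $0\le d<n$ let
\begin{equation}
sAdd^n_d(A,B)=\bigl(A+\lfloor B/2^d\rfloor\bigr)\bmod 2^n .
\end{equation}
Here the subscript is the shift amount. Fixing the shift input of a BDD does not increase its size. We therefore consider one BDD for each $d$, all with the same variable ordering.

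\subsection{Binary Decision Diagrams}
All BDDs are ordered, and their size is the number of nodes. A \emph{cut} divides the ordering into a top part and a bottom part. A \emph{rectangle} is the product of a set of top assignments and a set of bottom assignments. Sorting the accepting paths by their first node below the cut gives the following standard fact.
\begin{itemize}
\item[(R)] At every cut, the inputs accepted by a BDD of size $K$ form a union of at most $K$ rectangles.
\end{itemize}
Our lower bounds use only (R), so they also hold for nondeterministic ordered BDDs.

\subsection{Encodings}
An \emph{encoding} of a finite set $\Omega$ is a set $C\subseteq\{0,1\}^m$ of codewords with a surjection $\val\colon C\to\Omega$. The length $m$ is arbitrary, an element may have many codewords, and $\val$ need not be easy to compute.

\begin{definition}\label{def:rep}
A BDD \emph{represents} an operation $\circ$ on $\Omega$ under three encodings $(C_j,\val_j)$ if it accepts exactly the triples $(a,b,c)\in C_1\times C_2\times C_3$ with $\val_1(a)\circ\val_2(b)=\val_3(c)$.
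\end{definition}

This is the characteristic function used for transition relations in symbolic model checking. The bounds in~\cite{B91,KMD} concern a single output bit instead. That measure can be made small by re-encoding the result alone. For binary operands, every bit of the residues of $A\cdot B$ or of $A+\lfloor B/2^d\rfloor$ modulo small primes has a polynomial BDD, which is the idea behind residue BDDs~\cite{K95}.

Our second model prescribes neither the numbers nor the rounding.

\begin{definition}\label{def:acc}
Let $(C,\val)$ encode a finite set of reals. BDDs $G_d$ with $-n\le d\le n$ form an \emph{$n$-accurate shifted adder} if the following holds.
\begin{enumerate}
\item Every point of $[-1,1]$ is within $2^{-n}$ of a value in $[-1,1]$.
\item Let $a,b\in C$, and let $\val(a)$, $\val(b)$ and $s=\val(a)+2^d\val(b)$ lie in $[-1,1]$. Then $G_d$ accepts $(a,b,c)$ for at least one $c\in\{0,1\}^m$, and every such $c$ is a codeword with $|\val(c)-s|\le2^{-n}$.
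\end{enumerate}
\end{definition}

Nothing is required for other words $a,b$. The definition covers fixed point, floating point, posit and logarithmic arithmetic of sufficient accuracy. It also covers redundant adders that produce just one of the codewords of the result. An ordering is \emph{interleaved} if it is $a_1,b_1,c_1,\dots,a_m,b_m,c_m$ for some numbering of the code positions.

\subsection{Fibers}
Number the positions of a code in the order in which the BDD reads them. The \emph{fiber} $F_u$ of $u\in\{0,1\}^i$ is the set of values of the codewords with prefix $u$. We write $\mathcal F_i=\{F_u\mid u\in\{0,1\}^i\}$.

\begin{example}
For binary numbers read from the leading bit, the fibers are intervals. For a residue number system cut between two residues, they are arithmetic progressions.
\end{example}

A small BDD maps a pair of fibers into few fibers. We capture this as follows.

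\begin{definition}\label{def:closed}
A family $\mathcal F$ of sets of reals is \emph{$(K,\delta)$-closed} if the following holds for all $F,F'\in\mathcal F$ and each map $g(x,y)$ of one of the forms
\[
x+y,\qquad x+\theta,\qquad 2^dx,
\]
where $\theta\in\mathbb R$, $d\in\mathbb Z$ and $2^{|d|}\le1/\delta$. There are at most $K$ members of $\mathcal F$ whose union contains a point within $\delta$ of $g(x,y)$ whenever $x\in F\cap[0,1)$, $y\in F'\cap[0,1)$ and $g(x,y)\in[0,\frac12]$.
\end{definition}

\section{Complexity of the Shifted Addition}
Our proof keeps the averaging over shift amounts from~\cite{B91,KMD}. It departs from those proofs in two points:
\begin{itemize}
\item Choice of the cut: In an arbitrary code, the number of variables above a cut says little. We cut where the largest fiber has a prescribed size.
\item Choice of the digits: The bits of a codeword have no place value. We show that every large fiber contains a substitute for a set of free digit positions. Shifted copies of it add up to a set that needs exponentially many fibers to be covered.
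\end{itemize}
The two results are the following. Throughout, $c>0$ denotes an absolute constant, not always the same one.

\begin{theorem}\label{thm:exact}
Let $n$ be sufficiently large. Fix any three encodings of $\{0,\dots,2^n-1\}$ and any variable ordering. If each $sAdd^n_d$ is represented by a BDD of size at most $K$, then $K\ge2^{cn}$.
\end{theorem}

\begin{theorem}\label{thm:approx}
For sufficiently large $n$, every $n$-accurate shifted adder whose BDDs share an interleaved ordering contains a BDD of size at least $2^{cn}$.
\end{theorem}

Binary notation gives size $2^{O(n)}$ in both settings, so only the constant $c$ can be improved.

\subsection{Growth of Fibers}
We work with hexadecimal digits. For a finite set $S$ of integers, an \emph{$S$-cube} is a family of reals $x_\varepsilon$, $\varepsilon\in\{0,1\}^S$, such that
\begin{equation}\label{eq:cube}
16^{-s-1}\le|x_\varepsilon-x_{\varepsilon'}|\le16^{-s+1}
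\end{equation}
whenever $s$ is the least element of $S$ with $\varepsilon_s\ne\varepsilon'_s$. Fixing coordinates yields an $S'$-cube for every $S'\subseteq S$. Translation preserves cubes, and multiplication by $16^{-e}$ turns an $S$-cube into an $(S+e)$-cube.

Divide $[0,1)$ into $16^k$ half-open \emph{cells} of equal length, and let $\mu(F)$ be the number of cells that meet $F$. The counting step in the next proof adapts the signature argument of Pach, Solymosi and Tardos~\cite{PST12}.

\begin{lemma}\label{lem:cube}
If $k$ is sufficiently large and $\mu(F)\ge2^{k/5}$, then $F\cap[0,1)$ contains an $S$-cube with $S\subseteq\{2,\dots,k-1\}$ and $|S|\ge k/128$.
\end{lemma}

\begin{proof}
Pick one point of $F$ from each cell that it meets. Translate all these points by the same random multiple of $16^{-k}$ in $[0,1)$. The first $k$ fractional digits of each point are then uniformly distributed, so none of them equals $15$ with probability $(15/16)^k$. Fix a translation for which at least this fraction of the points avoids the digit $15$. At least half of those points have the same integer part, and we keep only them. Their digit strings are distinct. As $\log_2(16/15)<0.094$, these strings form a set $W$ with
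\[
|W|\ge2^{0.106k-1}.
\]

Call $S\subseteq\{1,\dots,k\}$ a \emph{branching set} of $W$ if there are strings $w_\varepsilon\in W$, $\varepsilon\in\{0,1\}^S$, such that $w_\varepsilon$ and $w_{\varepsilon'}$ first differ at the same position as $\varepsilon$ and $\varepsilon'$. We claim that
\begin{equation}\label{eq:branch}
|W|\le\sum_{S\text{ branching set of }W}16^{|S|}.
\end{equation}
This is clear for strings of length $0$. For longer strings, split $W$ by the first digit into at most $16$ parts and apply induction to positions $2,\dots,k$ of each part. Suppose that $S$ is a branching set of exactly $j\ge1$ parts, so that it contributes $j\cdot16^{|S|}$ to their sums. Then $S$ is a branching set of $W$. If $j\ge2$, so is $S\cup\{1\}$, and these two sets contribute $17\cdot16^{|S|}$. This proves Eq.~(\ref{eq:branch}).

The sets of size at most $k/127$ contribute at most
\[
\sum_{j\le k/127}\binom kj16^j\le(16\cdot127\,\mathrm e)^{k/127}<2^{0.1k}.
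\]
Hence there is a larger branching set. After removing $1$ and $k$ from it, we have a branching set $S$ with $|S|\ge k/128$.

Consider two of the corresponding points whose strings first differ at $s\le k-1$. They share the integer part and $s-1$ digits, which gives the upper bound in Eq.~(\ref{eq:cube}). Digit $s+1$ of the smaller point is at most $14$, which gives the lower bound. Undoing the translation completes the proof.
\end{proof}

The next lemma is the core of both theorems. Its guiding idea, that a sumset grows when the summands branch at different scales, is familiar from Hochman's work on self-similar sets~\cite{H14}.

\begin{lemma}\label{lem:growth}
Let $n$ be sufficiently large. Consider an encoding of a set of reals such that every point of $[0,1)$ is within $2^{-n}$ of a value. If all families $\mathcal F_i$ are $(K,2^{-n})$-closed, then $K\ge2^{n/10^6}$.
\end{lemma}

\begin{proof}
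Put $k=\lfloor n/9\rfloor$ and $\delta=2^{-n}$.

\emph{The cut.} Let $\mu_i$ be the maximum of $\mu$ on $\mathcal F_i$. We have $\mu_0=16^k$ and $\mu_m\le1$. Since $F_u=F_{u0}\cup F_{u1}$, we also have $\mu_i\le2\mu_{i+1}$. The last $i$ with $\mu_i\ge2^{k/5}$ therefore satisfies
\begin{equation}\label{eq:cut}
2^{k/5}\le\mu_i<2^{k/5+1}.
\end{equation}
Choose $F\in\mathcal F_i$ with $\mu(F)=\mu_i$, and take $S$ from Lemma~\ref{lem:cube}.

\emph{The shifts.} Draw $e_1,\dots,e_{512}$ independently and uniformly from $\{-k+1,\dots,k\}$. A given position in $\{1,\dots,k\}$ lies in $S+e_j$ with probability $|S|/(2k)\ge1/256$. It lies in none of these sets with probability at most $\mathrm e^{-2}<1/7$. So for some choice, the sets $S+e_j$ cover a set $T$ of multiples of $3$ in $\{3,\dots,k-2\}$ with
\[
|T|\ge\tfrac67\bigl(\tfrac k3-2\bigr)\ge\tfrac k4 .
\]
After renumbering, $T$ is a disjoint union of nonempty sets $T_j\subseteq S+e_j$, where $1\le j\le t$ and $t\le512$.

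\emph{The sums.} For each $j$ take a $(T_j-e_j)$-cube in $F\cap[0,1)$. Its diameter is at most $16^{1-s}$, where $s=\min T_j-e_j$. Translate it into $[16^{1-s},2\cdot16^{1-s}]$ and multiply it by $16^{-e_j}$. The result is a $T_j$-cube $Y_j$ in $[16^{1-\tau_j},2\cdot16^{1-\tau_j}]$, where $\tau_j=\min T_j$. Now form all sums $y_1+\dots+y_t$ with $y_j\in Y_j$. We have $2\le s<k$, and the $\tau_j$ are distinct elements of $T$. Hence all translated points, scaled points and partial sums lie in $[16^{-k},\frac18]$.

The sums are indexed by $\{0,1\}^T$. Let two indices first differ at $\tau\in T_j$. Then $y_j$ changes by at least $16^{-\tau-1}$. Every other summand that changes has its own first differing position among $\tau+3,\tau+6,\dots$. Together these summands change by less than $2\cdot16^{-\tau-2}$. The two sums therefore differ by at least $14\cdot16^{-\tau-2}\ge14\cdot16^{-k}$.

\emph{The count.} Repeat this computation, but after every translation, scaling and addition replace the result by the approximation from Definition~\ref{def:closed}. By induction, the accumulated error never exceeds
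\[
512\,(16^k+2)\,\delta<\tfrac12\,16^{-k}.
\]
All results thus stay in $[0,\frac12]$. Moreover, the shift amounts satisfy $|4e_j|\le n$, so the definition applies at every step. The approximations of one translated cube lie in $K$ fibers, those of $Y_j$ in $K^2$ fibers, and those of the sums of $j$ terms in $K^{3j-1}$ fibers. The $2^{|T|}$ final approximations lie in different cells. With Eq.~(\ref{eq:cut}) we obtain
\[
2^{k/4}\le K^{1536}\mu_i<K^{1536}\,2^{k/5+1}.
\]
Hence $K^{1536}>2^{k/20-1}$, which implies the claim.
\end{proof}

\subsection{Approximate Number Systems}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let all $G_d$ have size at most $K$, and cut after $i$ triples of variables. Fix $d$ and two prefixes $u,u'\in\{0,1\}^i$. From each rectangle of $G_d$ that has a top assignment of the form $(u,u',v)$, select one such $v$. This selects at most $K$ fibers $F_v$.

Let $a,b$ be operands as in Definition~\ref{def:acc} with prefixes $u,u'$. Some triple $(a,b,c)$ is accepted and hence lies in one of these rectangles. Replace the prefix of $c$ by the selected $v$. The triple is still accepted, and its operands are unchanged. So the new word is a codeword, and its value lies in $F_v$ and within $2^{-n}$ of $\val(a)+2^d\val(b)$.

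For $d=0$ this handles the map $x+y$. For $x+\theta$ only $|\theta|\le1$ matters, and we fix $b$ with a value in $[-1,1]$ within $2^{-n}$ of $\theta$. For $2^dx$ we fix $a$ with a value within $2^{-n}$ of $0$. Thus every $\mathcal F_i$ is $(K,2^{1-n})$-closed, and Lemma~\ref{lem:growth} applies with $n-1$.
\end{proof}

\subsection{Arbitrary Variable Orderings}
A general cut may split the two operands and the result in unrelated ways. We handle this in a form that also allows reductions.

In this subsection, several operations on a set $\Omega$ are represented by BDDs of size at most $K$, under the same three encodings and the same ordering. One of the operations has a two-sided neutral element. Fibers refer to the code of the result. A \emph{system} is a conjunction of equations $\alpha\circ\beta=\gamma$, where $\circ$ is one of the operations and the symbols $\alpha,\beta,\gamma$ are variables or constants from $\Omega$.

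\begin{lemma}\label{lem:local}
Let $\Phi$ be a system of $t$ equations with variables $x,y,z,\dots$, and let $F,F'\in\mathcal F_i$. There are at most $K^{7t}$ fibers in $\mathcal F_i$ with the following property. Whenever $\Phi$ has a solution with $x\in F$ and $y\in F'$, it has a solution with the same $x$ and $y$ in which $z$ lies in one of these fibers. The variable $y$ may be absent.
\end{lemma}

\begin{proof}
Choose a cut with exactly $i$ result bits on top. Give each of the at most $3t$ symbols $\alpha$ three words $\alpha^1,\alpha^2,\alpha^3$, one for each encoding. For a constant, fix $\alpha^3$ to one of its codewords. Also fix codewords $o^1,o^2$ of the neutral element.

For each equation, require that the corresponding BDD accepts $(\alpha^1,\beta^2,\gamma^3)$. For each symbol, require that the BDD of the operation with the neutral element accepts $(\alpha^1,o^2,\alpha^3)$ and $(o^1,\alpha^2,\alpha^3)$. The latter conditions say that the three words of $\alpha$ are codewords of the same element. So the assignments that satisfy all conditions encode exactly the solutions of $\Phi$.

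There are at most $7t$ conditions, and each word is split in the same way wherever it occurs. An intersection of rectangles is a rectangle. By (R), the satisfying assignments therefore form a union of at most $K^{7t}$ rectangles. Let $F=F_u$ and $F'=F_{u'}$. From each rectangle select, if possible, one top assignment in which $x^3$ and $y^3$ have the prefixes $u$ and $u'$. It determines a prefix of $z^3$ and hence a fiber.

Given a solution with $x\in F$ and $y\in F'$, encode it with these prefixes. Replace its top assignment by the one selected from its rectangle. This yields a solution in which $x^3$ and $y^3$ are unchanged and $z$ lies in a selected fiber.
\end{proof}

\begin{lemma}\label{lem:reduce}
Identify $\{0,\dots,2^\ell-1\}$ with a subset of $\Omega$. Suppose that for each $0\le d<\ell$ there is a system $\Phi_d(x,y,z)$ of at most $t$ equations, possibly with further variables, whose solutions project exactly onto the triples $(A,B,sAdd^\ell_d(A,B))$. Then $K\ge2^{c\ell/t}$ for sufficiently large $\ell$.
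\end{lemma}

\begin{proof}
Keep only the result codewords of the integers $X<2^\ell$, and give them the real values $X/2^\ell$. Let $n=\lfloor\ell/2\rfloor$. For $0\le d\le n$ we realize the maps of Definition~\ref{def:closed} by the following systems with output $z$:
\begin{align*}
x+y&:\quad\Phi_0(x,y,z),\\
x+\theta&:\quad\Phi_0(x,\lfloor2^\ell\theta\rfloor\bmod2^\ell,z),\\
2^{-d}x&:\quad\Phi_d(0,x,z),\\
2^dx&:\quad\Phi_d(0,z,x).
\end{align*}
Each system is solvable when the exact result lies in $[0,\frac12]$. In the first three cases the error is then less than $2^{-\ell}$. The last system runs the shifter backwards. Each of its solutions satisfies $0\le Z-2^dX<2^d$ in integers, so the error is less than $2^{d-\ell}\le2^{-n}$. By Lemma~\ref{lem:local}, all families of fibers are $(K^{7t},2^{-n})$-closed. Lemma~\ref{lem:growth} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
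The operation $sAdd^n_0$ has the neutral element $0$. Apply Lemma~\ref{lem:reduce} with $\ell=n$ and $t=1$.
\end{proof}

The following examples show the role of the assumptions.

\begin{example}
Theorem~\ref{thm:exact} needs both the addition and the shift. Addition alone has linear size in binary. For the shift alone, encode a number by its length $h$ and its left-aligned digits. The result keeps the first $\max(h-d,0)$ digits in place, so the BDD is polynomial.
\end{example}

\begin{example}
Don't cares and a free ordering cannot be allowed together. Encode a number with bits $x_i$ by the $n\times n$ table with entry $x_{i+j}$ at $(i,j)$, where $x_i=0$ for $i\ge n$. In step $i$, read entry $(i,0)$ of $A$, row $i$ of $B$, and all copies of bit $i$ in the result. Finally check that the remaining entries of the result are $0$. For fixed $d$ and valid operands, $O(n^2)$ nodes suffice to accept exactly the correct result. A table with shifts in both directions does the same for two's complement numbers in Definition~\ref{def:acc}.
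\end{example}

\section{Complexity of Floating Point Operations}
We consider IEEE binary formats with $f\ge4$ fraction bits and $w\ge3$ exponent bits, including subnormal numbers, signed zeros and infinities. All NaNs count as one element. The operations $\oplus$ and $\otimes$ round to nearest with ties to even.

Let $\eta$ be the smallest positive number. For a word $(s,E,M)$ with sign $s$, exponent field $E$ and fraction field $M$, put $e=\max(E,1)-1$. Let the hidden bit $h$ be $0$ if $E=0$ and $1$ otherwise. A finite word has the value $X\eta$ with
\begin{equation}\label{eq:float}
X=(-1)^s\,(h2^f+M)\,2^e .
\end{equation}

\subsection{Addition}
The \emph{rotated encoding} keeps $s$ and $E$ and stores bit $j$ of $M$ in column $(j+e)\bmod f$. It is a bijection on the words of the format. Fraction bits of equal weight now share a column, so alignment and normalization no longer move them.

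\begin{theorem}\label{thm:fadd}
Under the rotated encoding, $\oplus$ is represented by a BDD of size $O(f^3(f+w))$. Under the standard encoding with $2^w\ge f+3$, every BDD representing $\oplus$ has size $2^{\Omega(f)}$.
\end{theorem}

\begin{proof}
We have to test $x\oplus y=z$. If an operand is not finite or $z$ is NaN, the answer depends only on the signs and on which words are infinite or NaN. Otherwise let $X,Y,Z$ be given by Eq.~(\ref{eq:float}), also when $z$ is infinite. A zero $z$ is correct exactly if $X+Y=0$ and $s_z=s_x\wedge s_y$. Any other $z$ is correct exactly if
\[
-\nu2^{e_z}\le4(-1)^{s_z}(X+Y-Z)\le2\cdot2^{e_z}.
\]
Here $\nu=1$ if $M_z=0$ and $E_z\ge2$, and $\nu=2$ otherwise. The inequalities are strict if $M_z$ is odd, and the second one is dropped if $z$ is infinite. Apart from a constant number of flags, we therefore need only the signs of the five integers
\[
L=4(X+Y-Z)+\lambda2^{e_z},\qquad|\lambda|\le2 .
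\]

The BDD first reads the sign bits and then the interleaved exponent fields, leading bit first. For each field it tracks the residue modulo $f$ and whether the field is $0$, $1$ or all ones. For each pair of fields it tracks the difference of the prefixes read. Once this difference exceeds $5f$ in absolute value, it stays that large and keeps its sign, so only the sign is stored. Given the residues, each difference has $O(1)$ possible states. This phase has width $O(f^3)$. Write $e=qf+r$ with $0\le r<f$ for each of the three words. At the end of the phase, each $r$ is known. Each difference of two quotients $q$ is either known exactly, or known in sign and larger than $3$ in absolute value.

The BDD then reads the columns $i=0,\dots,f-1$ of all three words. The bit in column $i$ has weight $2^{qf+i}$ if $i\ge r$, and weight $2^{(q+1)f+i}$ otherwise. The hidden bit has weight $2^{(q+1)f+r}$. Thus
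\[
L=\sum_j2^{jf}\sum_{i=0}^{f-1}c_{j,i}\,2^i,\qquad|c_{j,i}|\le14,
\]
where only the at most six rows $j$ of the form $q$ or $q+1$ are occupied. Their entries $c_{j,i}$ are determined by the first phase and the three bits of column $i$.

In the binary evaluation of this sum, a carry $\kappa$ produces the digit $(\kappa+c_{j,i})\bmod2$ and the next carry $\lfloor(\kappa+c_{j,i})/2\rfloor$. So $|\kappa|\le14$ throughout. For each occupied row and each possible incoming carry, the BDD stores the current carry and whether a nonzero digit has occurred. These are $O(1)$ states. The tests $M=0$ and the parity of $M_z$, which is found in column $r_z$, add a constant factor.

After the last column, the rows are chained in increasing order, starting with carry $0$. An empty row maps $\kappa$ to $\lfloor\kappa/2^f\rfloor\in\{-1,0\}$ and produces a nonzero digit exactly if $\kappa\ne0$. Further empty rows change neither the carry nor the fact that a nonzero digit has occurred. Hence the stored information on the quotients suffices. If the last carry is nonzero, it has the sign of $L$. Otherwise $L\ge0$, with equality exactly if all digits are zero. Both phases have width $O(f^3)$, which proves the upper bound.

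For the lower bound we use the usual averaging over shifts. Let $M_x=0$, and let $x,y$ be positive normal numbers with $E_x-E_y=d$, where $1\le d<f$ and $2^d$ divides $M_y$. The sum is exact and has $E_z=E_x$ and $M_z=2^{f-d}+M_y/2^d$. Choose a cut that halves the upper $\lfloor f/2\rfloor$ bits of $M_y$. It splits at least $\lfloor f/4\rfloor^2$ of the pairs formed by such a bit $j$ and one of the lower $\lfloor f/2\rfloor$ bits $i$ of $M_z$. For some $d$, there are $\Omega(f)$ split pairs with $j-i=d$. Vary these bits of $M_y$ and set its other bits to $0$. No two of the resulting $2^{\Omega(f)}$ correct triples lie in a common rectangle.
\end{proof}

\subsection{Multiplication}
Multiplication modulo $2^n$ has polynomial BDDs in the index code. One writes nonzero residues as $\pm2^v5^j$, so that a product is formed by adding exponents and truncating. Rounded multiplication admits no such code.

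\begin{theorem}\label{thm:fmul}
For sufficiently large $f$, every BDD that represents $\otimes$, under any three encodings and any variable ordering, has size at least $2^{cf}$.
\end{theorem}

\begin{proof}
The number $1$ is neutral for $\otimes$. By Lemma~\ref{lem:reduce}, it suffices to define $sAdd^\ell_d$ for $\ell=\lfloor(f-1)/6\rfloor$ by $O(1)$ equations. Put $P=2^f$ and $Q=2^{3\ell}$, so that $2Q^2\le P$. We identify an integer $0\le X<P$ with the floating point number $\fp X=1+X/P$. Three kinds of conditions can be expressed.

\emph{Ranges $0\le X<q$, for a constant $1\le q\le Q$.} The equation $x\otimes\eta=\eta$ holds exactly for $\frac12<x<\frac32$. Put $\alpha=\fp1/2$. Then $1\otimes\alpha>\frac12$, while the predecessor $1-1/(2P)$ of $1$ gives the rounded product $\frac12$. Let $\beta$ be the least floating point number with $\fp q\otimes\beta\ge\frac32$. As $\fp q$ is close to $1$, we have $\fp q<\beta\le\frac32$. It follows that $\fp{q-1}\beta\le\fp q(\beta-1/P)$, and hence $\fp{q-1}\otimes\beta<\frac32$. Rounding is monotone, so the conditions
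\[
(x\otimes\alpha)\otimes\eta=\eta,\qquad(x\otimes\beta)\otimes\eta=\eta
\]
hold exactly for $x\in\{\fp0,\dots,\fp{q-1}\}$.

\emph{Sums.} For $X,Y<Q$ we have $XY/P<\frac12$, and therefore $\fp X\otimes\fp Y=\fp{X+Y}$.

\emph{Divisibility of $X<Q$ by a constant $2^\ell\le q\le2^{2\ell}$.} Let $N=\lfloor P/q\rfloor+1$. For $1\le J\le2Q$ we have
\[
0<\frac{NJ}P-\frac Jq\le\frac{2Q}P<\frac1{2q}.
\]
So $NJ/P$ is not a tie and rounds to $\rho(J)=\lfloor(J+\lfloor q/2\rfloor)/q\rfloor$. This gives $\fp N\otimes\fp J=\fp{N+J+\rho(J)}$. The integer on the right is less than $P/4$, so a further multiplication by $\fp2$ increases it by exactly $2$. For $J<2Q$, the equation
\[
\fp N\otimes\fp{J+1}=(\fp N\otimes\fp J)\otimes\fp2
\]
thus says that $\rho(J+1)=\rho(J)+1$. With $J=X+\lceil q/2\rceil-1$, this means that $q$ divides $X$. Both $\fp J$ and $\fp{J+1}$ are obtained from $\fp X$ by adding a constant.

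We now restrict all integer variables named below to $[0,Q)$. For $X<2^\ell$ and $\ell<e\le2\ell$, the relation $Y=2^eX$ is defined by
\begin{gather*}
Y<2^{e+\ell},\qquad2^e\mid Y,\\
Y=X+V,\qquad(2^e-1)\mid V .
\end{gather*}
Indeed, these conditions force $Y=2^eX'$ with $X'<2^\ell$ and $X'\equiv X\pmod{2^e-1}$, hence $X'=X$. Congruences of this kind are a standard device in Diophantine definability, see~\cite{P87}. Finally, $Z=sAdd^\ell_d(A,B)$ is defined by $A,B,R,Z<2^\ell$ together with
\begin{gather*}
2^{\ell+1}B=2^{\ell+1+d}R+U,\qquad U<2^{\ell+1+d},\\
A+R=Z+W,\qquad2^\ell\mid W .
\end{gather*}
The first line says that $R=\lfloor B/2^d\rfloor$, and the second that $Z=(A+R)\bmod2^\ell$. The number of equations depends on neither $f$ nor $d$.
\end{proof}

\section{Conclusion}
We have shown that the exact relation of the shifted addition needs exponential BDDs under every encoding and every variable ordering. With shifts in both directions, a single code and an interleaved ordering, neither the rounding nor don't cares remove the blow-up. Floating point multiplication is hard under every encoding, while floating point addition becomes polynomial after a rotation. The growth of fibers thus helps to tell a blow-up caused by the notation from one caused by the operation.

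The results are asymptotic. The constants in our exponents are tiny, so the lower bounds say nothing about practical word lengths. Likewise, Theorem~\ref{thm:fadd} concerns the specification of an adder and not the internal signals of a given circuit. Further research could determine the best exponent over all encodings, and decide whether Theorem~\ref{thm:approx} holds with right shifts alone.

\end{document}
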